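\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ad}{\mathbf{a}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{A Short Proof of the Nearest Neighbor Separation\\ Between Transformers and Recurrent Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattamishra, Hahn, Blunsom and Kanade separate Transformers from recurrent models using nearest neighbor prediction on $N$ points: two Transformer layers of logarithmic width and precision suffice, whereas a recurrent model needs $\Omega(N)$ bits of state. We give a short, elementary proof. The first layer averages each point with its label, which also cancels a marker on every token except the query. The second layer takes an inner product. No nearly orthogonal vectors, feedforward computations or residual connections are needed, and no error passes between the layers. For points in $\mathbb{R}^d$ the width is $d+5$, whatever the margin. The proof therefore covers all the inverse-polynomial margins allowed by the theorem, including those for which the original construction is too wide. The same averaging step gives the upper bounds for index lookup and string equality.
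\end{abstract}

\section{Introduction}

A Transformer can consult every token of its input, while a recurrent model must summarize what it has read in a state of fixed size. Bhattamishra, Hahn, Blunsom and Kanade \cite{bhbk} turn this difference into size separations on several natural tasks. Their central result concerns the nearest neighbor task, which generalizes associative recall. A model reads $\bx_1,y_1,\ldots,\bx_{k-1},y_{k-1},\bx_k$, where $k\le N$, and must return the label of the earlier point closest to $\bx_k$. For unit vectors of dimension $O(\log N)$ and margin $\gamma\ge N^{-c}$, a two-layer Transformer of width and precision $O(\log N)$ can do this, while a recurrent model needs $N/2$ bits of state \cite[Theorems 7 and 8]{bhbk}.

Almost all the work lies in the upper bound. The original proof takes positional vectors from the Johnson--Lindenstrauss lemma and generates them by a derandomization. Its first layer approximately retrieves the position of the desired label, a $\relu$ network removes the error, and its second layer looks up that position.

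\medskip\noindent\textbf{Our Contributions.} We replace this argument by a direct calculation.

\smallskip\noindent\textbf{(i) Nearest Neighbor.} Two single-head attention layers of width $d+5$ and precision $O(\log(Nd/\gamma))$ solve the task (Theorem~\ref{thm:nn}). The whole proof consists of Lemma~\ref{lem:mean}, identity~\eqref{eq:address} and half a page in Section~\ref{sec:nn}. It also closes a gap: the positional vectors of the original proof need dimension at least $N$ when $\gamma\le N^{-1/2}$ (Appendix~\ref{app:clar}). A counting argument gives the lower bound (Theorem~\ref{thm:rnn}).

\smallskip\noindent\textbf{(ii) Index Lookup and String Equality.} Our first layer alone performs index lookup, and one more layer decides equality (Theorems~\ref{thm:index} and~\ref{thm:eq}). This recovers Theorems 1 and 6 of \cite{bhbk} with width $4$. Neither result is needed for (i).

\medskip\noindent\textbf{Our Techniques.} There are two obstacles. A point and its label occupy different tokens, and the query is its own nearest neighbor. One operation removes both. We give a point and its label the same address and opposite markers, and average the tokens at each address. Each labeled point then shares a vector with its label and has marker zero. The query has no partner, so it keeps its marker, and the next layer uses the marker to exclude it.

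\subsection{Related Work}

\textbf{Nearest neighbors and recall.} Li et al.\ \cite{li1nn} show that one layer learns the nearest neighbor rule when each point shares a token with its label and the input flags the query. Our second layer has the form of theirs. For keys and values in separate tokens, the standard tool is the induction head \cite{olsson,h3,cookbook}. It copies the previous token into spare coordinates, retains the current token through a residual connection, and then searches for an exact match. Hampe et al.\ \cite{hampe} solve such exact-match lookup with two hard-attention layers of constant width, and prove that one small layer cannot. We know of no proof of the full nearest neighbor theorem other than the argument in \cite{bhbk}.

\medskip\noindent\textbf{Building blocks.} Xing et al.\ \cite{xing} merge a point with its label by giving them the same positional encoding. They study regression, and use orthogonal encodings, whose dimension grows linearly with the number of examples. The quadratic address in~\eqref{eq:address} is standard \cite[Section 5.3]{cookbook}, and constant-width index lookup is known \cite{sanford,hampe,indexing}. That rounding turns softmax into hard attention is used in \cite{licot} and in the equality construction of \cite[Appendix F.2]{bhbk}. Our lower bounds are the reductions of \cite{bhbk} phrased as state counting. What we add is the cancelling marker, and the observation that with it these devices prove the full theorem by an exact integer calculation.

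\section{Definitions}\label{sec:def}

We use the models of \cite{bhbk}. Throughout, $N\ge2$.

\medskip\noindent\textbf{Transformers.} An embedding maps each token, together with its position, to a vector in $\mathbb{R}^m$, where $m$ is the \emph{width}. On vectors $\bz_1,\ldots,\bz_n$, an attention head returns $\sum_t\alpha_{st}W_V\bz_t$ at position $s$. Here $(\alpha_{st})_t$ is the softmax of the logits $\ip{W_Q\bz_s}{W_K\bz_t}$. A layer combines its heads linearly and applies a $\relu$ network at each position. The answer is a fixed coordinate of the final vector at the last position.

\medskip\noindent\textbf{Precision.} Arithmetic is fixed-point, as in \cite[Appendices B.2 and D]{bhbk}. The available numbers are the multiples of $2^{-b}$ in $[-2^b,2^b]$, so the precision is $p=2b+2$ bits.\footnote{The step size in \cite{bhbk} is written $N^{-K}$ for a large constant $K$. To match it, increase the length bound $N$ to a power of two and take $b=K\log_2N$.} Intermediate results are rounded down to this grid. Softmax subtracts the largest logit, exponentiates, and divides by the sum. Appendix~\ref{app:real} shows that the nearest neighbor construction also works with unrounded softmax.

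\medskip\noindent\textbf{Recurrent Models.} A recurrent model of width $m$ and precision $p$ has a state $h_t\in\{0,1\}^{mp}$, with $h_0$ fixed. On token $s_t$ it moves to $h_t=g_t(s_t,h_{t-1})$ and outputs $f_t(h_t)$. The functions $g_t,f_t$ are unrestricted.

\section{Index Lookup Task}\label{sec:index}

\textbf{Task Description.} The input is a string $s_1,\ldots,s_n$ over a fixed alphabet $\Sigma=\{1,\ldots,|\Sigma|\}$, with $n\le N$ and $|\Sigma|\ge2$, followed by an index $r\in[n]$. The answer is $s_r$.

This task introduces the one kind of layer that we need. Let $S(\bz,\bz')=\bz^\top A\bz'$ with $A$ an integer matrix. The \emph{layer with score $S$} has one head, with $W_Q=W_V=I$ and $W_K=bA$. Its output map and feedforward network are the identity, the latter being $t=\relu(t)-\relu(-t)$.

\begin{lemma}\label{lem:mean}
Let $\bz_1,\ldots,\bz_n$ be integer vectors. Let $R\ge2$ bound their dimension and the absolute values of their entries and those of $A$, and let $b\ge10\log_2R$ be an integer. If $t\mapsto S(\bz_s,\bz_t)$ has one or two maximizers, then the layer with score $S$ returns at position $s$ exactly the mean of the maximizing vectors $\bz_t$.
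\end{lemma}

\begin{proof}
Computing the logits and their differences involves only integers of size at most $2bR^5\le2^b$, so it is exact. Once the maximum is subtracted, each logit is $0$ or at most $-b$. Since $e^{-b}<2^{-b}$, the rounded exponentials are $1$ at the maximizers and $0$ elsewhere. The nonzero weights are thus $1$ or $\frac12,\frac12$, and the weighted sum lies on the grid.
\end{proof}

A token has \emph{address} $i$ if its last three coordinates are $\ad(i)=[1,i,i^2]$. For tokens with addresses $i$ and $j$, put
\begin{equation}\label{eq:address}
S_1=-i^2\cdot1+2\,i\cdot j-1\cdot j^2=-(i-j)^2 .
\end{equation}
This is an integer bilinear form in $\ad(i)$ and $\ad(j)$, and it is largest when $j=i$. So, if no address occurs more than twice, \emph{the layer with score $S_1$ replaces each token by the mean of the tokens at its address.}

\begin{theorem}\label{thm:index}
A one-layer Transformer of width $4$ and precision $O(\log N)$ performs index lookup on all lengths up to $N$. A recurrent model that performs it at length $N$ has $mp\ge N$.
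\end{theorem}

\begin{proof}
Embed $s_i$ as $[2s_i,\ad(i)]$ and the index $r$ as $[0,\ad(r)]$. The layer with score $S_1$ turns the last token into $[s_r,\ad(r)]$. Here $R=\max(N^2,2|\Sigma|)$. In a recurrent model, distinct strings of length $N$ must lead to distinct states, since some index distinguishes them. Hence $2^{mp}\ge2^N$.
\end{proof}

\section{Capabilities of 2-layer Transformers}

\subsection{Representing Equality}

For $N=2n$, the equality function on $\{0,1\}^N$ is $1$ exactly when $s_i=s_{n+i}$ for all $i\in[n]$.

\begin{theorem}\label{thm:eq}
A two-layer Transformer with one head per layer, width $4$ and precision $O(\log N)$ computes the equality function.
\end{theorem}

\begin{proof}
Embed $s_i$ as $[2s_i,\ad(i)]$ and $s_{n+i}$ as $[-2s_{n+i},\ad(i)]$, and take $R=N^2$. Attention with score $S_1$ writes $t=s_i-s_{n+i}$ in the first coordinate of both tokens. Let the feedforward network replace it by $|t|=\relu(t)+\relu(-t)$. The second layer has zero logits, so every weight is at least $1/N-2^{-b}\ge1/(2N)$. The weighted sum $w$ of the first coordinates is $0$ if the halves agree, and at least $1/N$ otherwise. Output $\relu(1-Nw)$.
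\end{proof}

\subsection{Implementing Nearest Neighbors}\label{sec:nn}

\textbf{Task Description.} The input is $(\bx_1,y_1,\ldots,\bx_{k-1},y_{k-1},\bx_k)$, with $N/2<k\le N$, points $\bx_i\in\mathbb{R}^d$ and labels $y_i\in\{0,1\}$. The answer is $y_{j^*}$, where $j^*$ maximizes $\ip{\bx_k}{\bx_i}$ over $i<k$. One model must serve every such $k$.

\medskip\noindent\textbf{Assumptions.} The points are unit vectors, and every query $\bx_k$ with $k>N/2$ has margin $\gamma\in(0,1]$:
\[
\ip{\bx_k}{\bx_{j^*}}\ge\ip{\bx_k}{\bx_i}+\gamma\qquad\text{for all } i<k,\ i\ne j^*.
\]
The setting of \cite{bhbk} is $\gamma\ge N^{-c}$ for a constant $c$, and $d=O(\log N)$. The second condition enters through the width count in their Appendix G.2.

\begin{theorem}\label{thm:nn}
For all $N,d,\gamma$, a two-layer Transformer with one head per layer, width $d+5$ and precision $O(\log(Nd/\gamma))$ solves the nearest neighbor task on every input satisfying the assumptions. In particular, if $d=O(\log N)$ and $\gamma\ge N^{-c}$, both width and precision are $O(\log N)$.
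\end{theorem}

\begin{proof}
\textbf{Input embeddings.} Let $M=\lceil5\sqrt d/\gamma\rceil$, and let $\bu_i\in\mathbb{Z}^d$ be $M\bx_i$ with each coordinate rounded toward zero. Then $\|\bu_i\|\le M$ and $\|\bu_i-M\bx_i\|\le\sqrt d$. By Cauchy--Schwarz, $\ip{\bu_k}{\bu_i}$ is within $2M\sqrt d$ of $M^2\ip{\bx_k}{\bx_i}$. Since $M^2\gamma>4M\sqrt d$, the index $j^*$ is also the unique maximizer of $\ip{\bu_k}{\bu_i}$ over $i<k$. Embed the tokens at positions $2i-1$ and $2i$ as
\[
\bx_i\mapsto[\,2\bu_i,\ 0,\ 3M,\ \ad(i)\,],\qquad
y_i\mapsto[\,\mathbf{0},\ 2y_i,\ -3M,\ \ad(i)\,].
\]
The entry $\pm3M$ is the marker. We apply Lemma~\ref{lem:mean} to both layers with $R=\max(3M,N^2,d+5)$ and $b=\lceil10\log_2R\rceil=O(\log(Nd/\gamma))$.

\smallskip\noindent\textbf{First layer.} Use the score $S_1$. For each $i<k$, both tokens with address $i$ become their mean,
\[
[\,\bu_i,\ y_i,\ 0,\ \ad(i)\,].
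\]
The query is alone at its address and remains $[\,2\bu_k,\ 0,\ 3M,\ \ad(k)\,]$. All entries are still integers of size at most $R$.

\smallskip\noindent\textbf{Second layer.} Use the score
\[
S_2\big([\bu,y,\tau,\ad],\,[\bu',y',\tau',\ad']\big)=\ip{\bu}{\bu'}-\tau\tau'.
\]
The query gives itself the score $4\|\bu_k\|^2-9M^2\le-5M^2$. It gives each token with address $i<k$ the score $2\ip{\bu_k}{\bu_i}\ge-2M^2$. The maximizers are therefore the two tokens with address $j^*$. Their mean is $[\bu_{j^*},y_{j^*},0,\ad(j^*)]$, and its coordinate $d+1$ is the answer.
\end{proof}

The next theorem completes the separation.

\begin{theorem}\label{thm:rnn}
Suppose a recurrent model of width $m$ and precision $p$ solves the nearest neighbor task.
\begin{enumerate}
\item[(a)] If $N$ is even, $d\ge\log_2(N/2)$ and $\gamma\le2/d$, then $mp\ge N/2$.
\item[(b)] For every $N$, if $d\ge2$ and $\gamma\le N^{-2}$, then $mp\ge N-1\ge N/2$.
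\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $n=N/2$ and, as in \cite{bhbk}, fix distinct $\bv_1,\ldots,\bv_n\in\{\pm1/\sqrt d\}^d$. Their pairwise inner products are at most $1-2/d$. Given $y\in\{0,1\}^n$, present the list $\bv_1,y_1,\ldots,\bv_n,y_n$ twice, omitting the final label. Each query has exactly one earlier copy, so the margin holds. Suppose that $y\ne y'$ lead to the same state after the first list, and let $i$ be the first index where they differ. The second lists agree through $\bv_i$, so the model gives the same answer there, although $y_i\ne y'_i$. Hence all $2^n$ states are distinct.

(b) Let $\theta=\pi/(2N)$ and $\bv_i=(\cos i\theta,\sin i\theta)$, padded with zeros. Present $\bv_1,y_1,\ldots,\bv_{N-1},y_{N-1}$ and then any $\bv_i$ with $i<N$. The last query has margin $1-\cos\theta=2\sin^2(\pi/(4N))\ge N^{-2}$. Earlier queries have margin $\cos\theta-\cos2\theta\ge1-\cos\theta$. The last answer is $y_i$, so the state before the last query determines all $N-1$ labels.
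\end{proof}

\noindent\textbf{Discussion.} Theorem~\ref{thm:nn} implies Theorem 7 of \cite{bhbk}, which permits a second head; set that head to zero. It also meets their bound of $O(\log^3N)$ bits on the total size, since there are $O(d^2)$ weights and the embedding is an explicit formula. Part (a) is their Theorem 8. Part (b) shows that the separation already holds for points on a circle, where the Transformer has width $7$.

\section{Discussion and Final Remarks}

The original construction searches first and fetches the label afterwards. It must therefore pass a position between the layers, and it must exclude the query using positions alone, without disturbing the other scores by more than the margin. Averaging first removes both needs. The label already sits beside the point when the search begins, and the penalty $\tau\tau'$ is exactly zero on every labeled example. This is why the margin affects only the precision.

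\medskip\noindent\textbf{Limitations.} These results concern representation and do not address learning. Our embeddings have entries of polynomial size, which the number format of \cite{bhbk} permits. We do not revisit that paper's lower bounds for one-layer Transformers, including the one for bounded Dyck languages, or its extension of equality to thresholds of sparse features.

\appendix

\section{Clarifications}\label{app:clar}

The proofs above do not depend on either appendix.

\medskip\noindent\textbf{(1)} \textit{Why is the original construction too wide for small margins?}

Appendix G.2 of \cite{bhbk} uses $n=2N$ unit vectors whose pairwise inner products have absolute value at most $\epsilon=\gamma/100$, and takes their dimension to be $O(\log N)$. The hidden constant depends on $\gamma$, and it must. If such vectors lie in $\mathbb{R}^r$ and have Gram matrix $G$, the argument behind Welch's bound \cite{welch} gives
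\[
n^2=(\operatorname{tr}G)^2\le r\operatorname{tr}(G^2)\le r\,(n+n^2\epsilon^2).
\]
Thus $r\ge n/(1+n\epsilon^2)$, which exceeds $N$ when $\gamma\le N^{-1/2}$. The statement in \cite{bhbk} is nevertheless correct, by Theorem~\ref{thm:nn}.

\medskip\noindent\textbf{(2)} \textit{Why not flag the query in the embedding?}

The embedding sees only a token and its position. Position $2k-1$ holds the query in one input and a labeled point in a longer one. The flag therefore has to be computed, and the cancelling markers compute it.

\medskip\noindent\textbf{(3)} \textit{Does the construction work with a causal mask?}

Yes, with the same weights. After the first layer, each point token is unchanged and each label token equals $[\bu_i,y_i,0,\ad(i)]$. In the second layer, the query $\bx_k$ gives every visible point token a score of at most $4M^2-9M^2$, and gives label token $i$ the score $2\ip{\bu_k}{\bu_i}\ge-2M^2$. The unique maximizer is label token $j^*$. All queries are thus answered in one pass.

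\section{Softmax without Rounding}\label{app:real}

\begin{proposition}
In the proof of Theorem~\ref{thm:nn}, scale the scores by $\eta=\lceil2\ln(32NR^3)\rceil$ in place of $b$, and evaluate both layers over the reals. Then the output $t$ satisfies $|t-y_{j^*}|\le\frac14$. Hence a final feedforward network $\relu(2t-\frac12)-\relu(2t-\frac32)$ returns $y_{j^*}$ exactly.
\end{proposition}

\begin{proof}
There are fewer than $2N$ tokens. So in either layer, the tokens whose score is at least $\frac12$ below the maximum have total weight at most $\epsilon=2Ne^{-\eta/2}\le1/(16R^3)$. Each layer takes convex combinations, so all entries stay in $[-R,R]$.

In the first layer, the tokens at the correct address have equal scores and lead the others by at least $1$. Every output entry is thus within $2R\epsilon$ of its value in the proof of Theorem~\ref{thm:nn}. The form $S_2$ is a signed sum of at most $R$ products of entries, so each score changes by at most $4R^3\epsilon\le\frac14$. In that proof, the query's scores for the two tokens of pair $j^*$ led all others by at least $1$, so they now lead by at least $\frac12$. These two tokens therefore receive total weight at least $1-\epsilon$, and $|t-y_{j^*}|\le2R\epsilon+2R\epsilon\le\frac14$.
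\end{proof}

\end{document}
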